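# Spare Vehicles and the Integrality Gap of Dynamic Repositioning in Rental Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a one-way rental network with $n$ locations and indivisible vehicles. The known structure of optimal repositioning policies was derived for continuous inventory, and Benjaafar et al. (2022) suggested that it may extend to the queueing model. First, we show that it does not extend exactly: with four locations and two vehicles, the no-repositioning region can be disconnected. Second, we show that a few spare vehicles remove almost all of the cost of indivisibility. Suppose that rentals last one period, repositioning costs are symmetric, and a lost sale costs at least as much as moving a vehicle. Then every continuous policy can be converted online into a randomized integer policy whose expected cost is at most $1+\varepsilon$ times as large, using an average of $O(\sqrt{\log(1/\varepsilon)})$ spare vehicles per location. This number is independent of $n$, the distances, the horizon, and the demand process. For small $\varepsilon$, a total linear in $n$ is necessary. The result extends to costs of bounded asymmetry and, if customers can be turned away, to independent multiperiod trips with geometric tails. Third, in the queueing model with instantaneous trips and the same cost assumptions, large fleets need no spare vehicles. With $m\ge\max\{14,8\ln 2n\}$ vehicles per location, the ratio of the integer and continuous optimal average costs is $1+O(\sqrt{\log m}/m)$ on every network.

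**Keywords:** rental networks • inventory repositioning • integrality gap • online rounding • closed queueing networks

## 1. Introduction

We consider an operator who rents vehicles for one-way trips and pays to reposition them so as to avoid lost sales. Benjaafar et al. (2022) show that, when inventory is continuous and lost sales are sufficiently costly, this problem is convex. Its optimal policy does nothing inside a connected region of the state space and otherwise moves to the boundary of that region. Convexity also underlies their cutting-plane algorithm.

Vehicles are not divisible, and that paper leaves two related questions open. Its Section 2 suggests that optimal policies in the queueing model, where inventory is integer, may have a similar structure. Its Section 3 observes that continuous decisions must be rounded before use, and regards this as reasonable for large fleets. The cost of rounding is not quantified.

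That cost is not obviously small. The deterministic problem is a network flow problem, but uncertainty destroys the integrality of its solutions. A continuous policy may send a small fraction of a vehicle along each of many arcs in every period. Rounding inventory levels can then turn short moves into long ones, while rounding shipments independently lets errors accumulate without bound. Keeping a separate account for each pair of locations avoids both problems, but ties up order $n^2$ vehicles.

This paper makes three contributions.

- **Exact structure.** In the queueing model, the no-repositioning region can be disconnected, and the local test for membership in it can fail (Theorem 1).

- **Rounding.** Our main result (Theorem 2) converts any continuous policy into an integer policy. It assumes one-period rentals and a lost sales penalty no smaller than the discounted cost of a move. With symmetric costs, $O(n\sqrt{\log(1/\varepsilon)})$ spare vehicles suffice to lose only a factor $1+\varepsilon$, in expectation over the rounding and on every demand path. For example, an average of 15 spare vehicles per location keeps the loss below 1% on a network of any size. Theorem 3 treats longer rentals under further assumptions, and Theorem 4 shows that order $n$ spare vehicles can be necessary.

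- **Large fleets.** In the queueing model with instantaneous trips and the same cost assumptions, the integer and continuous optimal average costs for the *same* fleet are close once there are order $\log n$ vehicles per location (Theorem 5). The bound is uniform over arrival rates and distances.

The conversion treats the continuous policy as a black box. It therefore applies equally to optimal policies, approximate dynamic programming policies, and learning algorithms.

The main idea is to hold spare inventory in random buffers whose distribution is unchanged by rounding. A buffer occasionally cannot round a shipment. That shipment is then diverted to a network with at most half as many locations. Each diversion at most triples the distance but occurs with probability at most one quarter, so both the detours and the buffer sizes form convergent series.

Section 2 reviews related work and Section 3 gives the model. Sections 4, 5, and 6 present the three contributions, and Section 7 concludes. All proofs are in the Electronic Companion.

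### 1.1. Notation

We write $\boldsymbol e$ for the all-ones vector, $\boldsymbol e_i$ for the $i$th unit vector, and $\boldsymbol b_{ij}=\boldsymbol e_j-\boldsymbol e_i$. Let $H(M)=\{\boldsymbol x\in\mathbb R^n:\boldsymbol e^T\boldsymbol x=M\}$, and let $\Delta(M)$ be its nonnegative part. The fractional part of $x$ is $\operatorname{frac}(x)=x-\lfloor x\rfloor$. Ceilings and inequalities apply to vectors componentwise.

## 2. Literature Review

Continuous inventory is standard in dynamic repositioning. Besides Benjaafar et al. (2022), it is used in the robust approach of He et al. (2020) and the learning algorithm of Jiang et al. (2025). Chen et al. (2014) study when classical stochastic inventory models have integer optimal policies.

A second stream keeps vehicles indivisible and uses closed queueing networks; see Waserhole and Jost (2016), Braverman et al. (2019), Banerjee et al. (2022), and Elmachtoub and Shi (2026). A typical guarantee is that a static policy earns a fraction $N/(N+n-1)$ of a deterministic fluid bound on reward, where $N$ is the fleet size. Such a bound gives no relative guarantee on cost, because the fluid cost of a balanced network is zero. Our benchmark retains all of the randomness and relaxes only indivisibility.

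Two lines of work on online rounding are closest to ours. For the $k$-server problem, the tree rounding of Bansal et al. (2015) and the embedding of Fakcharoenphol et al. (2004) use no spare servers but lose a factor $O(\log n)$. In online discrepancy minimization, every arriving quantity must be rounded on its own arc. Alweiss et al. (2021) and Kulkarni et al. (2024) obtain errors that grow with the number $T$ of arrivals, the latter of order $\sqrt{\log T}$. Ajtai et al. (1998) show that the error cannot be bounded by an absolute constant. Gupta et al. (2022) allow earlier choices to be revised and obtain polylogarithmic bounds on graphs. To our knowledge, no earlier method has both a cost ratio near one and a reserve per location that is independent of the network and the horizon.

We borrow several tools. A two-location buffer is the uniformly distributed inventory position of batch ordering (Hadley and Whitin 1963). Our hierarchy is built by nearest-neighbor contraction, as in Borůvka's algorithm. To improve $\log(1/\varepsilon)$ to its square root, we use binary rounding (Lovász et al. 1986) and walks that preserve a Gaussian law (Liu et al. 2022). The idea of coupling three such walks is due to Aden-Ali (2026). We prove the bounded version that we need.

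## 3. Problem Formulation

There are $n\ge2$ locations and $N$ units. Moving one unit from $i$ to $j$ costs $c_{ij}\ge0$, where $c_{ii}=0$ and the triangle inequality holds. Let $c_{\max}=\max_{i,j}c_{ij}$. For $\boldsymbol z\in H(0)$, let $C(\boldsymbol z)$ be the least cost of a flow that changes inventory by $\boldsymbol z$. When $\boldsymbol z$ is integer, an integer flow attains this cost.

In period $t$, the operator changes the inventory from $\boldsymbol x_t$ to $\boldsymbol y_t\ge\boldsymbol 0$ and pays $C(\boldsymbol y_t-\boldsymbol x_t)$. An ordered list of $d_{t,i}\in\{0,1,\dots\}$ customers then arrives at each location $i$, each with a destination. The $l$th customer receives the amount
$$a=\min\{1,(y_{t,i}-l+1)^+\},$$
and the operator pays $\beta_i(1-a)$. The lost sales cost at $i$ is thus $\beta_i(d_{t,i}-y_{t,i})^+$. Except in Section 5.3, the amount $a$ is available at the customer's destination in period $t+1$. Costs are discounted by $\rho\in(0,1]$ over a finite or infinite horizon.

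Customers are exogenous, but their numbers and destinations may be arbitrarily dependent across locations and periods. A *continuous policy* is any nonanticipative rule for choosing $\boldsymbol y_t$. An *integer policy* starts from an integer state and always chooses an integer $\boldsymbol y_t$. A customer with $0<a<1$ is *partially served*. There is at most one such customer per location and period.

**Assumption 1.** *$\beta_i\ge\rho c_{\max}$ for all $i$.*

**Assumption 2.** *There is a $\kappa\ge1$ such that $c_{ij}\le\kappa c_{ji}$ for all $i,j$.*

Assumption 1 is the cost condition of Benjaafar et al. (2022) for one-period rentals. Symmetric costs have $\kappa=1$.

In the *queueing model*, each period brings one customer, who travels from $i$ to $j$ with probability $q_{ij}$, independently of the past. This is the closed network with Poisson arrivals and instantaneous trips, observed at arrival epochs. Its continuous version is the model of Benjaafar et al. (2022) with unit demands and zero-one return matrices. Their model also permits rentals to split among destinations in fractional proportions. Doing so averages out individual destination choices, which is a separate approximation that we do not evaluate.

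## 4. The No-Repositioning Region with Indivisible Vehicles

Consider the infinite-horizon queueing model with $\rho<1$ and integer policies. The optimal cost satisfies
$$v(\boldsymbol x)=\min_{\boldsymbol y\in\Delta(N)\cap\mathbb Z^n}C(\boldsymbol y-\boldsymbol x)+u(\boldsymbol y),\tag{1}$$
where $u(\boldsymbol y)$ is the expected lost sales cost plus $\rho$ times the expected value of $v$ at the next state. The no-repositioning region is $\Omega=\{\boldsymbol x:u(\boldsymbol x)=v(\boldsymbol x)\}$.

Two states are *adjacent* if they differ by moving one vehicle. The continuous theory suggests that $\Omega$ is connected under adjacency. It also suggests that $\boldsymbol x\in\Omega$ whenever
$$u(\boldsymbol x)\le c_{ij}+u(\boldsymbol x+\boldsymbol b_{ij})\quad\text{for all }i,j\text{ with }x_i\ge1.\tag{2}$$

**Theorem 1.** *Among queueing models with $n=4$, $N=2$, unit repositioning costs, and a common lost sales penalty satisfying Assumption 1, there is*

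a. *one in which $\Omega=\{(1,1,0,0),(0,0,1,1)\}$, which is disconnected; and*

b. *one in which a state outside $\Omega$ satisfies (2).*

In both examples, one-way trips run between $\{1,2\}$ and $\{3,4\}$. If the vehicles are on opposite sides, one trip can bring them to the same location, where only one is useful. This makes moving one vehicle and moving the other complementary. The calculation is in Section EC.1.

## 5. Rounding a Continuous Policy

### 5.1. The Main Result

For an integer $s\ge6$, define
$$\eta(s)=320\cdot2^{-\max\{s,\ (\lfloor s/6\rfloor-2)^2/2\}}.$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and rentals last one period. Let $\pi$ be any continuous policy with initial state $\boldsymbol x_1\in\Delta(N)$, and let $s\ge6$. There is a randomized integer policy with at most $N+sn$ vehicles, starting from a state $\boldsymbol X_1\ge\boldsymbol x_1$ of its choice, such that*
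$$\mathbb E[\text{cost of the integer policy}]\le(1+\kappa\eta(s))\cdot(\text{cost of }\pi)$$
*for every horizon and every realization of the customers and of $\pi$. The expectation is over the rounding alone. The bound continues to hold if further vehicles are added.*

For $\varepsilon\le1/2$, a factor $1+\varepsilon$ therefore requires only $s=O(\sqrt{\log(\kappa/\varepsilon)})$. If $\boldsymbol x_1$ is integer and the spare vehicles start elsewhere, placing them costs at most $c_{\max}sn$, once.

The integer policy simulates $\pi$ and always holds at least as much inventory at every location. It never refuses a customer while a vehicle is present. It needs no demand information beyond what $\pi$ uses, even when $\pi$ observes only sales.

Taking $\pi$ to be optimal recovers an approximate form of the structure that Theorem 1 rules out.

**Corollary 1.** *Consider the discounted queueing model under Assumptions 1 and 2. Let $\Omega^c$ be the no-repositioning region of the continuous problem with $N$ units, which is compact and connected (Benjaafar et al. 2022, Theorem 3). There is an integer policy with at most $N+sn$ vehicles that repositions only when a simulated continuous state lies outside $\Omega^c$ or has just lost demand. With its spare vehicles placed as in Theorem 2, its expected cost is at most $1+\kappa\eta(s)$ times the optimal integer cost with $N$ vehicles.*

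### 5.2. The Rounding Algorithm

An *order* is a triple $(i,j,w)$ with $w\ge0$. It has displacement $w\boldsymbol b_{ij}$ and cost $wc_{ij}$, and is discarded if $i=j$ or $w=0$. A *move* is an order with integer $w$. Theorem 2 rests on the following result, which does not involve demand.

**Proposition 1.** *Suppose that Assumption 2 holds and $s\ge6$. There is a randomized online algorithm that first draws a reserve $\boldsymbol z\ge\boldsymbol0$ with $\boldsymbol e^T\boldsymbol z\le(s-1)n$ and then answers each order with finitely many moves. For every sequence of orders that is independent of its randomness:*

a. *after each answer, $\boldsymbol z+\boldsymbol D\ge\boldsymbol0$, where $\boldsymbol D$ is the total displacement of all moves so far minus that of all orders; and*

b. *the moves that answer $(i,j,w)$ have expected cost at most $(1+\kappa\eta(s))\,wc_{ij}$.*

The algorithm has three components.

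**Buffers.** A buffer of integer mass $B\ge1$ on a set $V$ of locations is a vector $\boldsymbol\zeta\ge\boldsymbol0$ supported on $V$ with total $B$. It is initially uniform on this simplex. When offered an order $(i,j,w)$ with $i,j\in V$, it *accepts* if $\zeta_j<\lfloor\zeta_i+\zeta_j\rfloor$. In that case it sets
$$\zeta_j'=\lfloor\zeta_j\rfloor+\operatorname{frac}(\zeta_j-w),\qquad\zeta_i'=\zeta_i+\zeta_j-\zeta_j',\tag{3}$$
and makes the move $(i,j,W)$ with $W=w+\zeta_j'-\zeta_j$. Otherwise it *rejects* the order and does not change.

**The hierarchy.** Let $\bar c_{ij}=\max\{c_{ij},c_{ji}\}$, which also satisfies the triangle inequality. Rank the pairs of locations by $\bar c$, breaking ties in a fixed way, and let $V_0=\{1,\dots,n\}$. While $|V_r|\ge2$, join each element of $V_r$ to its nearest other element of $V_r$.

The resulting graph has no isolated vertex. It is a forest, because neither endpoint of the longest edge of a cycle would have chosen that edge. Color it properly with two colors and let $V_{r+1}$ be the smaller class. Set $p_r(i)=i$ for $i\in V_{r+1}$. For every other $i\in V_r$, let $p_r(i)\in V_{r+1}$ be its nearest neighbor.

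Level $r$ has a buffer of mass $2(|V_r|-1)$ on $V_r$. Each link $\{i,p_r(i)\}$ with $i\in V_r\setminus V_{r+1}$ has a buffer of mass one. All buffers are initialized independently.

Orders enter at level 0. An order $(i,j,w)$ at level $r$ is offered to that level's buffer. If rejected, it is replaced by
$$(i,p_r(i),w),\qquad(p_r(i),p_r(j),w),\qquad(p_r(j),j,w).\tag{4}$$
The first and third orders go to their link buffers, which always accept. The second goes to level $r+1$. The hierarchy has total mass at most $5n$ and increases cost by a factor of at most $5\kappa$.

**The filter.** A first stage rounds nearly all of the flow on its original arc and passes the rest to the hierarchy. The simpler filter offers each order in turn to $s-6$ independent buffers of mass $n$ on $V_0$. Each of them at least halves the probability that the order continues, and the whole algorithm then takes $O(s+\log n)$ arithmetic operations per order. A second filter gives the quadratic exponent in $\eta(s)$. Both are analyzed in Section EC.2, and Theorem 2 is proved in Section EC.3.

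Proposition 1 can also be scaled. In the general model of Benjaafar et al. (2022), under Assumption 2, it implements any policy in full truckloads of size $Q$. The cost grows by a factor of at most $1+\kappa\eta(s)$, and $(s-1)Qn$ spare units are kept off the market.

### 5.3. Ongoing Rentals

Now let each customer have a duration as well as a destination, both revealed when the trip ends. No rentals are in progress initially.

**Assumption 3.** *Trips are independent of one another and of the arrivals. Their distributions are known and may depend on the origin and the period. For some $p\in(0,1]$, a trip lasts more than $A$ periods with probability at most $(1-p)^A$, for every integer $A\ge1$.*

**Theorem 3.** *Suppose that Assumptions 1–3 hold and the integer policy may turn customers away. Let $s\ge6$ and $h\ge2$ be integers, and let $\delta=p^{1-h}(1-p)^{h(h-1)/2}$. For every continuous policy $\pi$ with $N$ units, there is a randomized integer policy with at most $N+(s+h)n$ vehicles, initially placed as it chooses, whose expected cost is at most $(1+\kappa\eta(s))(1+2\delta)$ times that of $\pi$.*

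For fixed $p$ and $\kappa$, the spare fleet is again $O(n\sqrt{\log(1/\varepsilon)})$. When $p=0.7$, the choice $h=4$ gives $2\delta<0.005$. The proof is in Section EC.3.

### 5.4. A Lower Bound on the Spare Fleet

**Theorem 4.** *For every multiple $n$ of 11, there is an instance with one-period rentals, symmetric costs, $\rho=1$, and demand independent across periods that satisfies Assumption 1 and has the following property. Over any horizon divisible by three, every integer policy with at most $N+n/2200$ vehicles, however they are placed initially, has expected cost at least $1+1/282$ times the continuous optimum with $N$ units.*

For fixed $\varepsilon<1/282$ and symmetric costs, the worst-case spare fleet in the setting of Theorem 2 is therefore $\Theta(n)$. The proof is in Section EC.4.

## 6. Large Fleets Without Spare Vehicles

Let $g^{\mathrm{int}}(N)$ and $g^{\mathrm{cont}}(N)$ be the infima of the expected long-run average cost in the queueing model over integer and continuous policies. The average is defined as a limit superior.

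**Theorem 5.** *Consider the queueing model with symmetric costs and $\beta_i\ge c_{\max}$ for all $i$. If $N\ge8n\ln2n$ and $6\le s\le N/(2n)-1$, then*
$$g^{\mathrm{cont}}(N)\le g^{\mathrm{int}}(N)\le(1+\eta(s))\Big(1+\frac{242(s+1)n}{N}\Big)g^{\mathrm{cont}}(N).$$
*In particular, if $m=N/n\ge\max\{14,8\ln2n\}$, then $g^{\mathrm{int}}(N)\le(1+O(\sqrt{\log m}/m))\,g^{\mathrm{cont}}(N)$, with an absolute implied constant.*

The policy sets aside $sn$ of its own vehicles and rounds a continuous policy for the rest. The difficulty is to show that the smaller fleet has only a slightly higher cost in relative terms, on every network. In Section EC.5 we smooth and rescale a relative value function to show that halving the fleet increases cost by at most an absolute factor. Convexity in the fleet size then gives the bound.

## 7. Conclusion

The geometry of optimal continuous policies does not survive indivisibility exactly, but under the stated assumptions their performance nearly does. The number of spare vehicles required per location does not grow with the network or the horizon.

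We have not optimized the constants, and three questions remain open. We do not know whether the spare fleet per location must grow as $\varepsilon$ decreases. We do not know whether the gap without spare vehicles is bounded for small fleets. Finally, Theorem 3 weakens as rentals become long relative to the review period, so it does not settle the continuous-review model with travel times.

# Electronic Companion

## EC.1. Proof of Theorem 1

There are ten equally likely trips: the eight one-way trips between $\{1,2\}$ and $\{3,4\}$, and the round trips at locations 1 and 2. Let $\rho=10/11$ and $\beta_i=\rho B$, where $B\in\{9/2,11/2\}$. Then
$$11u(\boldsymbol y)=\sum_{\text{ten trips}}\big(B\cdot\mathbf 1\{\text{origin empty}\}+v(\text{next state})\big).$$

Up to symmetry, the vehicles occupy $\{1,2\}$, $\{1,3\}$, $\{3,4\}$, $\{1,1\}$, or $\{3,3\}$. With these as subscripts,
$$\begin{aligned}
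11u_{12}&=4B+6v_{12}+4v_{13},\\
11u_{13}&=5B+6v_{13}+v_{12}+v_{34}+v_{11}+v_{33},\\
11u_{34}&=6B+6v_{34}+4v_{13},\\
11u_{11}&=7B+8v_{11}+2v_{13},\\
11u_{33}&=8B+8v_{33}+2v_{13}.
\end{aligned}$$
Substituting the following candidates for $v$ gives the indicated values of $11(u-v)$.

| $B$ | | $\{1,2\}$ | $\{1,3\}$ | $\{3,4\}$ | $\{1,1\}$ | $\{3,3\}$ |
|---|---|---|---|---|---|---|
| $9/2$ | $v$ | 22 | 23 | 23.8 | 23 | 24 |
| $9/2$ | $11(u-v)$ | 0 | 0.3 | 0 | 8.5 | 10 |
| $11/2$ | $v$ | 26 | 27 | 28 | 27 | 28 |
| $11/2$ | $11(u-v)$ | 0 | 1.5 | 1 | 11.5 | 14 |

In both cases $u\ge v$, and $v$ differs by at most one between adjacent states. Hence the right side of (1) is at least $v$. Equality is attained by staying put where $u=v$ and by moving to $\{1,2\}$ elsewhere. The Bellman equation has a unique solution, so $v$ is the optimal cost.

The case $B=9/2$ proves part (a). For $B=11/2$, the state $\{3,4\}$ is outside $\Omega$. Its neighbors are of types $\{1,3\}$ and $\{3,3\}$, and $u_{34}=28+1/11$ is smaller than both $1+u_{13}$ and $1+u_{33}$. This proves part (b). $\square$

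## EC.2. Proof of Proposition 1

Each lemma below concerns a fixed input sequence. By conditioning, it also applies to a random input that is independent of the component's own randomness. This covers every use, because the input to a component is determined by the original orders and by earlier components.

### EC.2.1. Buffers and the Hierarchy

**Lemma EC.1.** *Suppose that a buffer of mass $B$ on $m\ge2$ locations receives a fixed sequence of orders. Its state is uniform after every order. An order $(i,j,w)$ is rejected with probability at most $(m-1)/(2B)$, and with probability zero if $m=2$. Given acceptance, $W$ is a nonnegative integer with mean $w$, and the state changes by $(W-w)\boldsymbol b_{ij}$.*

*Proof.* Suppose inductively that $\boldsymbol\zeta$ is uniform. Condition on all coordinates other than $i$ and $j$, and let $L=\zeta_i+\zeta_j$. Then $\zeta_j$ is uniform on $[0,L]$. Update (3) rotates each unit interval of $[0,\lfloor L\rfloor)$ and leaves the remainder fixed, so it preserves this law.

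Given acceptance, $U=\operatorname{frac}(\zeta_j)$ is uniform on $[0,1)$ and $W=\lceil w-U\rceil$. This is a nonnegative integer with mean $w$. The change in state follows from (3).

The rejection probability is $\mathbb E[\operatorname{frac}(L)/L]$. If $m=2$, then $L=B$ and this is zero. If $m\ge3$, then $L/B$ has the Beta$(2,m-2)$ law, so $L$ has density $\ell f(\ell)$, where
$$f(\ell)=\frac{(m-1)(m-2)}{B^2}\Big(1-\frac\ell B\Big)^{m-3},\qquad0\le\ell\le B.$$
On each unit interval, $f$ is nonincreasing, while $\operatorname{frac}$ is increasing with average $1/2$. Chebyshev's integral inequality gives
$$\int_0^B\operatorname{frac}(\ell)f(\ell)\,d\ell\le\frac12\int_0^Bf(\ell)\,d\ell=\frac{m-1}{2B}.\qquad\square$$

**Lemma EC.2.** *The hierarchy satisfies Proposition 1(a) with a reserve of total at most $5n$. It answers $(i,j,w)$ at expected cost at most $5w\bar c_{ij}$.*

*Proof.* Since $|V_r|\le n/2^r$, the level buffers have total mass at most $4n$. There are $n-1$ link buffers. Let $\boldsymbol z$ be the sum of all initial buffer states. Replacement (4) preserves displacement. By Lemma EC.1, $\boldsymbol z+\boldsymbol D$ is therefore the sum of the current buffer states, which is nonnegative. Every order is eventually answered, because the last level has only one location.

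Let $(i_0,j_0)=(i,j)$, $(i_{r+1},j_{r+1})=(p_r(i_r),p_r(j_r))$, and $\ell_r=\bar c_{i_rj_r}$. If $i_r\ne j_r$, each has a nearest neighbor in $V_r$ within distance $\ell_r$. Both links in (4) thus have length at most $\ell_r$, and $\ell_{r+1}\le3\ell_r$.

Each level rejects with probability at most $1/4$, so the order reaches level $r$ with probability at most $4^{-r}$. Given that it does, the expected cost at that level and its links is at most $w\ell_r$ on acceptance and $2w\ell_r$ on rejection. The total expected cost is at most
$$\sum_{r\ge0}4^{-r}\cdot\frac54\cdot3^rw\bar c_{ij}=5w\bar c_{ij}.\qquad\square$$

Now place $s-6$ buffers of mass $n$ in front of the hierarchy. The total reserve is at most $(s-1)n$, and part (a) follows as in Lemma EC.2. An order reaches the hierarchy with probability at most $2^{6-s}$. Its expected cost is therefore at most
$$wc_{ij}+5\cdot2^{6-s}w\bar c_{ij}\le(1+320\kappa2^{-s})\,wc_{ij}.\tag{EC.1}$$

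### EC.2.2. The Second Filter

**Lemma EC.3.** *Consider three laws on $\{-1,0,1\}$. Suppose that each assigns probabilities $\alpha_\pm\le1/3$ to $\pm1$, with $\alpha_++\alpha_-\ge1/3$. Then they have a coupling whose sum is always $\pm1$.*

*Proof.* Each law is a mixture of the uniform laws on the multisets $\{1,0,0\}$, $\{-1,0,0\}$, and $\{1,-1,0\}$. Choose the three mixture components independently, and call the last type *two-sided*. List the two-sided components first. If component $a$ is not two-sided, let $\tau_a$ be its nonzero value. Then choose uniformly among the following outcomes.

| Two-sided components | Outcomes |
|---|---|
| 0 | $(\tau_1,0,0),\ (0,\tau_2,0),\ (0,0,\tau_3)$ |
| 1 | $(-\tau_2,\tau_2,\tau_3),\ (0,\tau_2,0),\ (0,0,\tau_3),\ (-\tau_2,0,0),\ (\tau_2,0,0),\ (\tau_2,0,0)$ |
| 2 | $(1,-1,\tau_3),\ (-1,0,0),\ (0,1,0)$ |
| 3 | $(1,1,-1),\ (1,-1,1),\ (-1,1,1),\ (-1,0,0),\ (0,-1,0),\ (0,0,-1)$ |

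Each row has the required marginals, and each outcome sums to $\pm1$. $\square$

**Lemma EC.4.** *For every integer $K\ge1$, there is an online rule that answers each pair $(i,j)$, $i\ne j$, of a fixed sequence with an integer $\sigma\in[-3,3]$ such that*
$$\mathbb E\sigma=0\qquad\text{and}\qquad\mathbb P(\sigma\ne\pm1)\le6\cdot2^{-K^2/2}.$$
*Every coordinate of the running sum of the vectors $\sigma\boldsymbol b_{ij}$ is always at least $-6K$.*

*Proof.* Let $\nu$ be the law on $\{-K,\dots,K\}^n$ proportional to $2^{-\|\boldsymbol Z\|_2^2/2}$. Draw $\boldsymbol Z^1,\boldsymbol Z^2,\boldsymbol Z^3$ from $\nu$. On input $(i,j)$, add $\sigma^a\boldsymbol b_{ij}$ to $\boldsymbol Z^a$, where $\sigma^a=\pm1$ with probability
$$\alpha^a_\pm=\tfrac13\min\{1,\ \nu(\boldsymbol Z^a\pm\boldsymbol b_{ij})/\nu(\boldsymbol Z^a)\},$$
and $\sigma^a=0$ otherwise. Output $\sigma=\sigma^1+\sigma^2+\sigma^3$. However the three steps are coupled, each is a Metropolis step, so each $\boldsymbol Z^a$ retains the law $\nu$. This gives $\mathbb E\sigma=0$. The running sum is the total change in $\sum_a\boldsymbol Z^a$, which gives the coordinate bound.

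If $|Z^a_i|,|Z^a_j|<K$, the two ratios equal $2^{-1\mp(Z^a_j-Z^a_i)}$. Either both are $1/2$ or one is at least 1, so $\alpha^a_++\alpha^a_-\ge1/3$. When all six coordinates are smaller than $K$ in absolute value, couple the steps by Lemma EC.3. Otherwise take them independently. Each coordinate has absolute value $K$ with probability at most $2^{-K^2/2}$, because its normalizing constant exceeds 2. A union bound completes the proof. $\square$

Let $k=\lfloor s/6\rfloor-2$. If $k<4$, then (EC.1) already proves the proposition, so assume $k\ge4$. For each $l\ge1$, keep an independent copy of the rule in Lemma EC.4 with $K_l=k+l-1$. Set $\theta_l=6\cdot2^{-K_l^2/2}$ and $\theta=8\cdot2^{-k^2/2}$. Then $\sum_l\theta_l\le\theta\le1/32$.

Given $(i,j,w)$, choose $L\ge1$ with $2^{-L}\le\theta w$. Round $w$ down to a multiple $w_L$ of $2^{-L}$, and set the residual $r=w-w_L$. For $l=L,\dots,1$, proceed as follows.

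1. If $w_l$ is an even multiple of $2^{-l}$, set $w_{l-1}=w_l$ and $\sigma_l=0$.
2. Otherwise, submit $(i,j)$ to copy $l$ and obtain $\sigma_l$. If $\sigma_l=\pm1$, set $w_{l-1}=w_l+\sigma_l2^{-l}$. If not, set $w_{l-1}=w_l-2^{-l}$ and add $(\sigma_l+1)2^{-l}$ to $r$.

Then $w_0$ is a nonnegative integer, and
$$w_0+r-w=\sum_{l=1}^L\sigma_l2^{-l}.\tag{EC.2}$$
Make the move $(i,j,w_0)$. Send $(i,j,r)$ to the hierarchy if $r\ge0$, and $(j,i,-r)$ otherwise.

By (EC.2) and Lemma EC.4, the filter lowers any coordinate of $\boldsymbol D$ by at most $\sum_l6K_l2^{-l}=6(k+1)$ in total. Add this amount to each coordinate of the hierarchy's reserve. Part (a) then holds with total reserve at most $(6k+11)n\le(s-1)n$.

The inputs to copy $l$ depend only on the orders and on copies with larger index. The copy is called only when $w_l\ge2^{-l}$, and its output satisfies $-2\le\sigma_l+1\le4$. Lemma EC.4 therefore gives
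$$\mathbb Ew_{l-1}\le(1+2\theta_l)\,\mathbb Ew_l,$$
and step $l$ changes $r$ by at most $4\theta_l\mathbb Ew_l$ in expected absolute value. It follows that $\mathbb Ew_l\le e^{2\theta}w\le(1+3\theta)w$ for all $l$, and that
$$\mathbb E|r|\le\theta w+4\theta(1+3\theta)w\le6\theta w.$$
By Lemma EC.2, the expected cost of the answer is at most
$$(1+3\theta)wc_{ij}+30\theta w\bar c_{ij}\le(1+264\kappa2^{-k^2/2})\,wc_{ij}.$$
Using the better of the two filters proves Proposition 1. $\square$

## EC.3. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Simulate $\pi$ on the observed customers, and write $\boldsymbol x_t,\boldsymbol y_t$ for its inventories. Start the real system at $\boldsymbol X_1=\lceil\boldsymbol x_1+\boldsymbol z\rceil$, where $\boldsymbol z$ is the reserve of Proposition 1. This uses at most $N+sn$ vehicles. In period $t$, collect moves from three sources.

1. Submit, as orders, the arcs of a minimum-cost flow from $\boldsymbol x_t$ to $\boldsymbol y_t$.
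2. For each customer of period $t-1$ who traveled from $i$ to $j$ and received $a\in(0,1)$ under $\pi$, submit the order $(j,i,1-a)$.
3. For each customer of period $t-1$ from $i$ to $j$ who received nothing under $\pi$ but was served by the real system, make the move $(j,i,1)$ directly.

Let $\boldsymbol Y_t$ be the real inventory $\boldsymbol X_t$ plus the total displacement of these moves. We claim that
$$\boldsymbol Y_t-\boldsymbol y_t=\boldsymbol X_1-\boldsymbol x_1+\boldsymbol D\ge\boldsymbol0.\tag{EC.3}$$
The inequality follows from Proposition 1(a), and the equality is immediate for $t=1$.

Suppose that (EC.3) holds in period $t$. Since $\boldsymbol Y_t$ is integer, the real system serves every customer who receives a positive amount under $\pi$. Each customer it serves changes the difference between the real and simulated inventories by $(1-a)\boldsymbol b_{ij}$. If $a=0$, step 3 cancels this change. If $0<a<1$, the change is the negative of the displacement ordered in step 2, so it is included in $\boldsymbol D$. Hence (EC.3) holds in period $t+1$.

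Thus $\boldsymbol Y_t$ is a feasible integer decision, and $C(\boldsymbol Y_t-\boldsymbol X_t)$ is at most the total cost of the collected moves. The orders in steps 1 and 2 depend only on the customers and on $\pi$, so Proposition 1 applies after conditioning on these.

Let $\lambda=1+\kappa\eta(s)$. The expected cost of step 1 is at most $\lambda$ times the repositioning cost of $\pi$. For a partially served customer, the expected cost of step 2, discounted to the customer's period, is at most
$$\lambda\rho c_{ji}(1-a)\le\lambda\beta_i(1-a).$$
A customer with $a=0$ costs the real system either $\beta_i$ or $\rho c_{ji}\le\beta_i$. Summing proves the bound. The argument applies equally to any integer $\boldsymbol X_1\ge\boldsymbol x_1+\boldsymbol z$. $\square$

Corollary 1 follows because the continuous optimum is at most the integer optimum, and steps 1–3 are empty unless $\pi$ repositions or has just lost demand.

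**Proof of Theorem 3.** Start from $\boldsymbol X_1=\lceil\boldsymbol x_1+\boldsymbol z\rceil+h\boldsymbol e$. Give each customer partially served by $\pi$ the *weight* $1-a$. Let $L_{t,i}$ be the total weight of such customers from $i$ whose simulated trips are still in progress at the start of period $t$.

The real system serves every customer with $a=1$ and none with $a=0$. It serves a partially served customer at $i$ if $L_{t,i}\le h-1$, and otherwise *declines* that customer. A declined customer's trip is sampled from its known law. By Assumption 3, the simulation still has the correct distribution.

Submit the repositioning flows of $\pi$ as before. When the trip of a partially served customer from $i$ to $j$ ends, submit $(j,i,1-a)$ if the real system served the customer, and $(i,j,a)$ if it declined. All orders are determined by the simulation.

Completed trips are accounted for in $\boldsymbol D$ as in (EC.3). A declined trip in progress raises the real inventory at its origin relative to the simulated inventory. A served trip in progress lowers it by the trip's weight, and these weights total at most $h$ at each origin. Thus $\boldsymbol Y_t\ge\boldsymbol y_t$, and the policy is feasible. Each decline costs at most $\beta_i+\lambda\rho c_{ij}\le2\lambda\beta_i$ in expectation. All other costs are at most $\lambda$ times those of $\pi$.

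It remains to count declines. Suppose that $L_{t,i}>h-1$. After removing the $h-2$ youngest customers counted in $L_{t,i}$, weight greater than one remains. The indicator of a decline at $(t,i)$ is therefore at most the total weight of counted customers who have at least $h-2$ younger counted customers.

Fix a partially served customer at $i$ and condition on the history up to that customer's service. Choosing a later period $t$ and the start periods of $h-2$ younger customers amounts to choosing ages $1\le A_1<\dots<A_{h-1}$. Each duration is independent of the history at the start of its trip and of all older durations. So the probability that these customers all exist and are in progress at $t$ is at most $(1-p)^{A_1+\dots+A_{h-1}}$. Since $A_l\ge l$, the sum over all choices is at most
$$\prod_{l=1}^{h-1}\frac{(1-p)^l}{p}=\delta.$$
Later periods are discounted at least as heavily. Hence the expected discounted number of declines at $i$ is at most $\delta$ times the expected discounted lost sales of $\pi$ at $i$. Declines add at most $2\lambda\delta$ times the expected cost of $\pi$. $\square$

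## EC.4. Proof of Theorem 4

Take $G=n/11$ districts. Each has a hub, four stands, and one outpost for each of the six pairs of stands. Within a district, use shortest-path distances, with an edge of length 2 from the hub to each stand and an edge of length 1 from each outpost to each of its two stands. Locations in different districts are at distance 14. Let $\beta_i=14$ and $N=3G$, with three units initially at each hub.

Demand in each district repeats in cycles of three periods.

1. Three round-trip customers arrive at the hub.
2. One round-trip customer arrives at each stand. One customer travels from the hub to an independent, uniformly random outpost of the district.
3. One customer arrives at each stand and travels to the hub.

A continuous policy sends half a unit to each stand in period 2. In period 3, it divides the unit at the outpost between the two adjacent stands. It pays 5 for repositioning, loses three units of demand, and returns to its initial state. Its cost is $47G$ per cycle.

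Now consider one cycle of an integer policy with $3G+S$ vehicles, and first suppose that $S\ge0$. Let $A$ be its lost sales in period 1. Over periods 2 and 3, let $I$ count idle vehicle-periods, let $J$ count vehicles moved between districts, and let $R_g$ be the cost of moves within district $g$. Lost sales in these two periods equal $3G-2S+I$. The cycle therefore costs at least
$$42G-28S+14A+14(I+J)+\sum_gR_g.\tag{EC.4}$$

Call a district *regular* if, in period 1, it has exactly three vehicles, all at its hub. Every other district has a lost sale or an idle vehicle in that period. There are $S+A$ idle vehicles then, so at most $S+2A$ districts are irregular.

Charge a regular district $R_g$. Charge it 7 more if, in period 2 or 3, it has an idle vehicle or is an endpoint of a move between districts. The charges total at most the last two terms of (EC.4).

Suppose that the district's placement in period 2 consists of its hub and two distinct stands. Unless the extra 7 is charged, this placement costs at least 4, and the vehicles must occupy three distinct stands in period 3. That costs at least 1. It costs at least 3 if the outpost belongs to the two occupied stands, which has probability $1/6$. The conditional expected charge is thus at least $16/3$. Any other placement either incurs the extra 7 or occupies three stands at cost at least 6.

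The expected cost of the cycle is therefore at least
$$42G-28S+14\,\mathbb EA+\tfrac{16}3(G-S-2\,\mathbb EA)\ge\big(47+\tfrac13\big)G-\tfrac{100}3S.$$
For $S\le G/200=n/2200$, this is at least $47G(1+1/282)$. None of the counting steps uses the sign of $S$, so the bound also holds for smaller fleets. $\square$

## EC.5. Proof of Theorem 5

Let $\boldsymbol\xi=\boldsymbol b_{ij}$ with probability $q_{ij}$. Set $\boldsymbol\mu=\mathbb E\boldsymbol\xi$ and $F=C(\boldsymbol\mu)$. Because costs are symmetric, $C$ is a seminorm on $H(0)$. Call a function $f$ *Lipschitz* if $|f(\boldsymbol x)-f(\boldsymbol x')|\le C(\boldsymbol x-\boldsymbol x')$.

We use an auxiliary problem without lost sales. From $\boldsymbol x\in H(M)$, the operator chooses $\boldsymbol y\in\Delta(M)$ and pays $C(\boldsymbol y-\boldsymbol x)$. The next state is $\boldsymbol y+\boldsymbol\xi$, which may have a negative coordinate. Let $\phi(M)$ be the optimal average cost. Taking convex combinations of policies shows that $\phi$ is convex. Moreover,
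$$g^{\mathrm{cont}}(M+n)\le\phi(M)\le g^{\mathrm{cont}}(M).\tag{EC.5}$$
For the first inequality, add $\boldsymbol e$ to every auxiliary decision, so that no sale is lost. For the second, follow the decisions of a continuous policy. Any unserved fraction $1-a$ of a trip from $i$ to $j$ is then moved back at cost $(1-a)c_{ji}\le(1-a)\beta_i$.

**Lemma EC.5.**

a. *There is a convex Lipschitz function $U$ on $H(M)$ with $\mathbb EU(\boldsymbol y+\boldsymbol\xi)-U(\boldsymbol y)\ge\phi(M)$ for all $\boldsymbol y\in\Delta(M)$.*

b. *If $W$ is Lipschitz on $H(M)$ and $\mathbb EW(\boldsymbol y+\boldsymbol\xi)-W(\boldsymbol y)\ge\gamma$ on $\Delta(M)$, then $\phi(M)\ge\gamma$. In particular, $\phi(M)\ge F$.*

*Proof.* The discounted value functions $U_\rho$ of the auxiliary problem are convex and Lipschitz. For a fixed state $\boldsymbol x_0$, the numbers $(1-\rho)U_\rho(\boldsymbol x_0)$ are bounded. By the Arzelà–Ascoli theorem, along some sequence $\rho\uparrow1$ these numbers converge to some $\gamma_0$, and $U_\rho-U_\rho(\boldsymbol x_0)$ converges locally uniformly to a convex Lipschitz function $U$. The limits satisfy
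$$U(\boldsymbol x)+\gamma_0=\min_{\boldsymbol y\in\Delta(M)}C(\boldsymbol y-\boldsymbol x)+\mathbb EU(\boldsymbol y+\boldsymbol\xi).$$
A minimizing policy has average cost $\gamma_0$, so $\gamma_0\ge\phi(M)$. Choosing $\boldsymbol y=\boldsymbol x$ proves part (a).

For part (b), every policy satisfies
$$\mathbb EC(\boldsymbol y_t-\boldsymbol x_t)\ge\mathbb E[W(\boldsymbol x_t)-W(\boldsymbol y_t)]\ge\mathbb E[W(\boldsymbol x_t)-W(\boldsymbol x_{t+1})]+\gamma.$$
Sum over $t$ and use boundedness of the states. By flow duality, some linear Lipschitz function increases by $F$ along $\boldsymbol\mu$, which gives the last assertion. $\square$

**Lemma EC.6.** *If $N\ge8n\ln2n$, then $\phi(N/2)\le122\,\phi(N)$.*

*Proof.* Take $U$ from Lemma EC.5(a) with $M=N/2$. Let $Z_1,\dots,Z_n$ be independent with density $e^{-|z|}/2$, and let $\bar{\boldsymbol Z}=\boldsymbol Z-(\boldsymbol e^T\boldsymbol Z/n)\boldsymbol e$. On $H(N/2)$, define
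$$f(\boldsymbol x)=\mathbb EU(\boldsymbol x+\bar{\boldsymbol Z}).$$
This function is convex, Lipschitz, and differentiable.

Fix $\boldsymbol x\in H(N/2)$ with $\boldsymbol x\ge\frac N{4n}\boldsymbol e$. With probability at least $1/2$, all $|Z_i|\le\ln2n$. On this event, $|\bar Z_i|\le2\ln2n\le N/(4n)$, so $\boldsymbol x+\bar{\boldsymbol Z}\in\Delta(N/2)$. At every point of $H(N/2)$, Jensen's inequality bounds the expected increment of $U$ below by $-F$. Therefore
$$\mathbb Ef(\boldsymbol x+\boldsymbol\xi)-f(\boldsymbol x)\ge\tfrac12\big(\phi(N/2)-F\big).\tag{EC.6}$$

For $\boldsymbol b=\boldsymbol b_{ij}$, let $\psi(t)=f(\boldsymbol x+t\boldsymbol b)$ and $R_{\boldsymbol b}(t)=\psi(t)-\psi(0)-t\psi'(0)$. Shifting $\boldsymbol Z$ by $t\boldsymbol b$ shifts $\bar{\boldsymbol Z}$ by the same vector and changes the density of $\boldsymbol Z$ by a factor of at most $e^{2|t|}$. Because $U$ has bounded directional derivatives, $\psi'$ is absolutely continuous. Because the second differences of $U$ are nonnegative, the same density bound gives $\psi''(t)\le e^2\psi''(t')$ for almost all $t,t'\in[0,1]$. Taylor's formula now yields
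$$R_{\boldsymbol b}(1/4)\ge\frac1{32}\operatorname*{ess\,inf}_{[0,1]}\psi''\ge\frac{R_{\boldsymbol b}(1)}{16e^2}.\tag{EC.7}$$

On $H(N)$, define the Lipschitz function
$$W(\boldsymbol y)=4f\Big(\frac{\boldsymbol y}4+\frac N{4n}\boldsymbol e\Big).$$
For $\boldsymbol y\in\Delta(N)$, the argument $\boldsymbol x$ of $f$ satisfies the condition above. Since $|\nabla f(\boldsymbol x)^T\boldsymbol\mu|\le F$, (EC.6) gives $\mathbb ER_{\boldsymbol\xi}(1)\ge(\phi(N/2)-3F)/2$. By (EC.7),
$$\mathbb EW(\boldsymbol y+\boldsymbol\xi)-W(\boldsymbol y)=\nabla f(\boldsymbol x)^T\boldsymbol\mu+4\,\mathbb ER_{\boldsymbol\xi}(1/4)\ge-F+\frac{\phi(N/2)-3F}{8e^2}.$$
Lemma EC.5(b) bounds both the right side and $F$ by $\phi(N)$. Hence $\phi(N/2)\le(16e^2+3)\phi(N)\le122\,\phi(N)$. $\square$

To prove Theorem 5, let $S=(s+1)n\le N/2$. Convexity and Lemma EC.6 give
$$\phi(N-S)\le\phi(N)+\frac{2S}N\big(\phi(N/2)-\phi(N)\big)\le\Big(1+\frac{242S}N\Big)\phi(N).$$
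By Theorem 2 and (EC.5),
$$g^{\mathrm{int}}(N)\le(1+\eta(s))\,g^{\mathrm{cont}}(N-sn)\le(1+\eta(s))\,\phi(N-S).$$
Together with $\phi(N)\le g^{\mathrm{cont}}(N)$, this proves the upper bound. The lower bound holds because every integer policy is a continuous policy.

For large $m$, choose $s=O(\sqrt{\log m})$ with $\eta(s)\le1/m$. For the remaining bounded range of $m\ge14$, choose $s=6$. This gives the last assertion. $\square$
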